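# A Short Proof of the Optimality Gap of Forecast-Enhanced Lyapunov Optimization for EV Charging

Claude

*Autonomous unpublished manuscript*

**Abstract**—Short-term forecasts can lower the cost of charging electric vehicles (EVs) in real time. Huang, Chen, Chen and Wierman use them by averaging overlapping charging plans of length $w$, and their main result bounds the gap to the offline optimum by $B/(wV)$. Their analysis rests on a quadratic Lyapunov drift over overlapping windows. This paper derives the same bound from two elementary facts: the algorithm buys power only when a recent backlog reaches the weighted price, and a queue cannot release more than it receives. The estimate holds on every sample path, has a smaller constant, and treats homogeneous and heterogeneous penalties together. It also yields the explicit form of the bound without first bounding the virtual queues.

## Nomenclature

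### A. Sets

- $\mathcal W(t)$: The $w$ most recent slots, $\{t-w+1,\dots,t\}$.

### B. Parameters

- $a_g(t),\ A_g$: New demand of group $g$, and an upper bound on it.
- $c_g(t),\ X_g$: Power limit of group $g$, and an upper bound on it.
- $Q_g,\ Z_g$: Upper bounds on the virtual queues.
- $V,\ V_g$: Positive penalty weights.
- $w$: Number of slots covered by a plan.
- $\epsilon_g$: Increment of the delay queue, written $\alpha_g/R_g$ in [1].
- $\pi(t)$: Price in slot $t$, of either sign.

### C. Variables

- $q_g(t),\ z_g(t)$: Demand queue and delay queue.
- $\hat x_g^{(s)}(t)$: Power planned in slot $s$ for slot $t$.
- $x_g(t)$: Power implemented in slot $t$.

## I. Introduction

An EV aggregator must decide when to buy electricity without knowing distant prices or demands. Online methods for this task differ in how much of the future they use.

Prediction-free methods include the drift-plus-penalty technique [2]. The closest work of this kind is by Neely, Saber Tehrani and Dimakis [3]. They introduced the delay-aware virtual queue, reduced each decision to a price threshold, and proved cost bounds by quadratic drift, both for i.i.d. inputs and on arbitrary sample paths. Their controller decides one slot at a time. Among prediction-based methods, Averaging Fixed Horizon Control [4] implements the mean of overlapping plans, and predictive backpressure [5] brings a lookahead window into queue-based scheduling.

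Huang, Chen, Chen and Wierman [1] combine virtual queues with averaged plans. Their main result is the optimality gap [1, Proposition 2], and theirs is the only proof of it known to us. It squares both queue recursions, substitutes the offline optimum into a drift-plus-penalty inequality, and telescopes over overlapping windows while tracking the boundary sums. Two further appendices evaluate the queue bounds that appear in $B$, and a third treats heterogeneous penalties. The proof also leaves one step unjustified: the drift inequality is derived for the implemented power but applied to a single plan.

This paper avoids the drift analysis and makes two contributions.

1) We give a *short proof of the optimality gap* for the implemented policy. It consists of a one-slot price comparison and one counting lemma. The heterogeneous case [1, Proposition 4] requires no additional step.

2) We show that the *explicit upper bound needs no queue bounds*. It is therefore independent of [1, Lemma 1 and Proposition 3].

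The threshold rule, the distinction between offered and used service, and the style of induction in Appendix C come from [3]. The feasibility argument is standard [2] and also appears in [1]. Our auxiliary queue follows Lindley's recursion [6]. What we add is its use, in Lemma 1, to control all $w$ overlapping plans at once. The proofs rely on no cited result.

Section II recalls the model, and Section III states the guarantees. Section IV gives two examples, Section V concludes, and the appendices contain the proofs.

## II. EV Charging Scheduling Model

### A. Offline Problem

The EVs form $G$ groups. In each slot $t\ge1$, group $g$ has demand $a_g(t)\in[0,A_g]$ and power limit $c_g(t)\in[0,X_g]$. In [1], $c_g(t)$ is a sum over the EVs currently parked, and $X_g$ is the total rated power of the group. Only the stated ranges matter here.

Assume $\sup_t\mathbb E|\pi(t)|<\infty$, so that costs are finite. No independence is required. The benchmark, numbered as in [1], is

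$$
\textbf{P2:}\quad \inf_x\ J(x)\triangleq\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{g=1}^G\mathbb E[\pi(t)x_g(t)]
$$

subject to

$$
0\le x_g(t)\le c_g(t),\quad\forall g,t, \tag{1}
$$

$$
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[a_g(t)-x_g(t)]\le0,\quad\forall g. \tag{2}
$$

Offline schedules may depend on the entire future. Upper limits are used so that convergence need not be assumed.

### B. Online Algorithm

Write $[r]^+=\max\{r,0\}$. The virtual queues are zero in slots $1,\dots,w$ and satisfy, for $t\ge1$,

$$
q_g(t+w)=\Big[q_g(t)+\sum_{s=t}^{t+w-1}\big(a_g(s)-x_g(s)\big)\Big]^+, \tag{3}
$$

$$
z_g(t+w)=\Big[z_g(t)+\epsilon_g\mathbf 1\{q_g(t)>0\}-\sum_{s=t}^{t+w-1}x_g(s)\Big]^+. \tag{4}
$$

In slot $s$, the aggregator makes a plan by solving

$$
\textbf{P3}'\textbf{:}\quad \min_{0\le\hat x_g^{(s)}(t)\le c_g(t)}\ \sum_{g=1}^G\sum_{t=s}^{s+w-1}\big(V_g\pi(t)-q_g(s)-z_g(s)\big)\hat x_g^{(s)}(t).
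$$

Problem **P3** of [1] is the case $V_g=V$ for all $g$. The objective is separable, so

$$
\hat x_g^{(s)}(t)=\begin{cases}c_g(t),&\text{if } V_g\pi(t)<q_g(s)+z_g(s),\\ 0,&\text{if } V_g\pi(t)>q_g(s)+z_g(s),\end{cases} \tag{5}
$$

with ties broken arbitrarily. The implemented power is the buffered average

$$
x_g(t)=\frac1w\sum_{s\in\mathcal W(t)}\hat x_g^{(s)}(t), \tag{6}
$$

where plans with $s\le0$ are zero.

Let $f^{\rm OFL}$ be the value of **P2**, and let $f^{\rm ONL}=J(x)$ for the policy (6). This is the online cost estimated in [1, Appendix B]. The statement in [1] writes each term conditionally on the queue state, which does not change its expectation.

## III. Performance Guarantees

### A. Optimality Gap

As in [1], let $Q_g$ and $Z_g$ be constants with $q_g(t)\le Q_g$ and $z_g(t)\le Z_g$ for all $t$. Define

$$
C_g\triangleq wQ_gA_g+Z_g\epsilon_g+\tfrac12w^2X_g^2 .
$$

In this notation, the constant of [1] is

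$$
B=\sum_{g=1}^G\Big(C_g+\tfrac12B_{g1}+\tfrac12\epsilon_g^2\Big), \tag{7}
$$

where $B_{g1}$ bounds the squared net demand of a window. We use only $B_{g1}\ge0$.

**Proposition 1 (Optimality Gap).** *Let $V_{\min}=\min_gV_g$. The policy (6) is feasible for* **P2**, *and*

$$
0\le f^{\rm ONL}-f^{\rm OFL}\le\sum_{g=1}^G\frac{C_g}{wV_g}\le\frac{B}{wV_{\min}}. \tag{8}
$$

*In particular, a common penalty $V$ gives $0\le f^{\rm ONL}-f^{\rm OFL}\le B/(wV)$.*

Appendix B proves this using the lemma in Appendix A. The statement contains Propositions 2 and 4 of [1].

The idea is that, by (5), the price paid in a slot is at most a recent total backlog divided by $V_g$. It therefore suffices to bound the sum of backlog times power. Power that serves a backlog is limited by the arrivals. Power is left over only when the queue empties, and then every recent backlog is at most the departures of the last $w$ slots.

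### B. Explicit Constants

For prices bounded above by $\pi_{\max}$, [1, Proposition 3] proposes the values

$$
Q_g=V\pi_{\max}+2wX_g,\qquad Z_g=V\pi_{\max}+2\epsilon_g. \tag{9}
$$

These do not always bound the queues, as Section IV-B shows. They can nevertheless be used in the cost bound.

**Proposition 2 (Optimality Gap Without Queue Bounds).** *Suppose $\pi(t)\le\pi_{\max}$ for all $t$, where $\pi_{\max}\ge0$. The upper bounds in (8) hold for any constants $Q_g,Z_g\ge V_g\pi_{\max}$, whether or not they bound the queues. If also $a_g(t)\le c_g(t)$ for all $g$ and $t$, then feasibility and the lower bound hold as well.*

The proof is in Appendix C. With the values (9),

$$
\frac{B}{wV}\ge\sum_{g=1}^G\Big(\pi_{\max}A_g+\frac{wX_g^2}{2V}\Big),
$$

and the same is true of our smaller bound. Neither tends to zero as $V$ or $w$ grows. They differ in this respect from the $O(1/V)$ bound of [3, Theorem 1], which concerns one-slot decisions under additional assumptions.

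## IV. Case Studies

Two single-group examples show why the proof avoids certain steps of [1]. They are not used in the appendices.

### A. Planned and Implemented Power

Take $w=2$, $c(t)\equiv1$ and $V\pi(t)\equiv\frac12$, with a single unit of demand in slot 1. Then $q(3)=1$ and $q(4)=z(3)=z(4)=0$. The plan made in slot 3 buys one unit in each of slots 3 and 4, while the plans made in slots 2 and 4 buy nothing. Hence $x(3)+x(4)=1$, although the plan for that window totals 2. A plan therefore cannot simply replace the implemented power in the drift of (3).

### B. An Unbounded Delay Queue

Take one EV parked in slots $1,\dots,R$, with $a(1)>0$, $\pi(t)\equiv1$ and $V>R(A+\epsilon)$. Since $q(t)+z(t)\le t(A+\epsilon)$, nothing is bought while the EV is present. Afterwards $c(t)=0$. The demand is never served, and $z(1+nw)=(n-1)\epsilon$ for $n\ge1$.

Thus the queue and delay bounds in [1, Proposition 3 and Corollary 1] need a further hypothesis. Their proof treats the power $X_g$ as available in every slot. We neither use nor reprove the delay statements of [1].

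## V. Conclusion

The optimality gap of forecast-enhanced Lyapunov optimization follows from the threshold form of the plans and a count of queue departures. The argument applies directly to the buffered average, allows dependent inputs and negative prices, and slightly improves the constant. A bound that explains the savings observed in [1] for longer windows would need to use the demand constraint on the offline schedule, which neither proof of the upper bound does.

## Appendix A. Bounding the Product of Backlog and Power

**Lemma 1.** *Let $b,M\ge0$ and $0\le x(t)\le X$. Suppose $y(t)\ge0$ is zero for $1\le t\le w$ and satisfies*

$$
y(t+w)\le\Big[y(t)+wb-\sum_{s=t}^{t+w-1}x(s)\Big]^+,\quad t\ge1.
$$

*Put $\bar y(t)=\min\{M,\max_{s\in\mathcal W(t)}y(s)\}$. Then, for every $T\ge w$,*

$$
\sum_{t=w}^T\bar y(t)x(t)\le T\Big(Mb+\frac{wX^2}4\Big).
$$

*Proof.* Let $u$ be an ordinary queue that receives $b$ per slot, is offered service $x(t)$, and has departures $d(t)$:

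$$
u(1)=0,\qquad d(t)=\min\{x(t),u(t)+b\},\qquad u(t+1)=u(t)+b-d(t).
$$

Since $u\ge0$, we have $d\ge0$ and $\sum_{t=1}^Td(t)\le Tb$. Since also $d\le x$, we have $u(t+w)\ge[u(t)+wb-\sum_{s=t}^{t+w-1}x(s)]^+$, so $y\le u$ by induction.

We claim that, for $t\ge w$,

$$
\bar y(t)\big(x(t)-d(t)\big)\le[X-b]^+\sum_{s\in\mathcal W(t)}d(s). \tag{A.1}
$$

This is clear if $d(t)=x(t)$. Otherwise $d(t)=u(t)+b$, so $0<x(t)-d(t)\le X-b$ and $u(t+1)=0$. The latter gives $y(s)\le u(s)\le d(s)+\dots+d(t)$ for every $s\in\mathcal W(t)$, and (A.1) follows.

Add $\bar y(t)d(t)\le Md(t)$ to (A.1) and sum over $t$. Each slot lies in at most $w$ windows, so

$$
\sum_{t=w}^T\bar y(t)x(t)\le Tb\big(M+w[X-b]^+\big).
$$

Finally, $b[X-b]^+\le X^2/4$. ∎

## Appendix B. Proof of Proposition 1

Fix a sample path and a group, and omit the index $g$.

**Upper bound.** By (3) and (4), Lemma 1 applies to $q$ with $(b,M)=(A,Q)$ and to $z$ with $(b,M)=(\epsilon/w,Z)$. Let $x^*$ be any schedule satisfying (1). For $t\ge w$,

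$$
V\pi(t)\big(x(t)-x^*(t)\big)\le\big(\bar q(t)+\bar z(t)\big)x(t), \tag{B.1}
$$

as the following cases show.

- If $\pi(t)<0$, every plan chooses $c(t)$ by (5). Then $x(t)=c(t)\ge x^*(t)$, and the left side is nonpositive.
- If $\pi(t)\ge0$ and $x(t)=0$, the left side is again nonpositive.
- If $\pi(t)\ge0$ and $x(t)>0$, the left side is at most $V\pi(t)x(t)$. Some plan made at $s\in\mathcal W(t)$ buys in slot $t$, so (5) gives $V\pi(t)\le q(s)+z(s)\le\bar q(t)+\bar z(t)$.

Summing (B.1) and applying Lemma 1 to both queues gives

$$
\sum_{t=w}^T\pi(t)\big(x(t)-x^*(t)\big)\le\frac TV\Big(QA+\frac{Z\epsilon}w+\frac{wX^2}2\Big)=\frac{TC}{wV}.
$$

Sum over the groups, take expectations, divide by $T$, and let $T\to\infty$. The first $w-1$ slots do not affect the limit, so $J(x)\le J(x^*)+\sum_gC_g/(wV_g)$. Taking the infimum over feasible $x^*$ gives the middle inequality of (8). The last inequality follows from (7).

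**Lower bound.** The average (6) satisfies (1). Let $N(t)=\sum_{s<t}(a(s)-x(s))$. By (3), $N(t+w)-q(t+w)\le N(t)-q(t)$. This difference is at most $wA$ for $t\le w$, so

$$
N(t)\le q(t)+wA,\quad\forall t\ge1. \tag{B.2}
$$

As $q\le Q$, constraint (2) holds. Hence $x$ is feasible for **P2**, and $f^{\rm ONL}\ge f^{\rm OFL}$. ∎

## Appendix C. Proof of Proposition 2

**Upper bound.** Lemma 1 does not require $y\le M$. The upper bound in Appendix B used $q\le Q$ and $z\le Z$ only to pass from $V\pi(t)\le q(s)+z(s)$ to $V\pi(t)\le\bar q(t)+\bar z(t)$. That step is unchanged if $q(s)\le Q$ and $z(s)\le Z$. Otherwise $\bar q(t)=Q$ or $\bar z(t)=Z$, and either value is at least $V\pi_{\max}\ge V\pi(t)$.

**Lower bound.** Assume $a\le c$. We show by induction that $N(t)\le V\pi_{\max}+2wA$, which is clear for $t\le w$. Let $t\ge w$. If $x(t)=c(t)$, then $N(t+1)\le N(t)$. Otherwise some plan made at $s\in\mathcal W(t)$ is below $c(t)$, so $q(s)\le V\pi_{\max}$ by (5). Inequality (B.2), whose derivation used no queue bound, then gives

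$$
N(t+1)\le N(s)+wA\le V\pi_{\max}+2wA.
$$

Thus (2) holds, $x$ is feasible, and $f^{\rm ONL}\ge f^{\rm OFL}$. ∎
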